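# Distributed Deep Learning with Unequal Gradient Staleness: An Inverse-Square Law for the Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully decoupled training, each module of a network receives its gradient with its own delay. Quadratic models suggest giving each module a step size inversely proportional to that delay. This paper shows that the rule fails on nonconvex losses, and determines the correct one up to universal constants.

Suppose the curvature lies in $[-\ell,\varrho]$ and the largest step size in the network is $\eta_*$. Then a module of staleness $\tau$ can use a step size of order $1/(\varrho\tau+\varrho\ell\eta_*\tau^2)$, and no larger. Below this limit the method converges, whatever the communication graph and the heterogeneity of the data. Above it lie step sizes that work on every convex loss and yet drive a smooth loss of two variables to infinity. Heavy-ball momentum does not prevent this.

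Among linear optimizers of bounded gain, the inverse-delay rule requires a memory of order $\tau^2$, and an explicit update attains this order. Finally, no deterministic optimizer in the stale module improves on the convergence rate given by the inverse-square step size.

## 1. Introduction

Deep neural networks (DNNs) are commonly trained by splitting the data, the model, or both. Backpropagation limits the benefit of splitting the model, because each module has to wait for the others. Decoupled methods [1, 2] remove the waiting by applying stale gradients. Pham and Ahn [3] combine this technique with decentralized data parallelism, and analyze the result for a common step size and bounded gradients. In these methods the last module has no delay, while the first has a delay proportional to the depth. It is therefore natural to ask whether each module can pay for its own delay only.

Linear analysis suggests that it can. On a scalar quadratic, the largest stable step size is inversely proportional to the delay [4]. PipeMare [5] uses this calculation to set layer-wise step sizes early in training, and a similar rule is used in asynchronous SGD [6]. In congestion control, gains inversely proportional to each user's own delay give local stability of the whole network [7, 8].

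Nonlinear analyses have left the question open. Guarantees for delayed SGD use one step size, governed by the largest delay [9]. Local step-size conditions have been given for randomized updates on strongly convex losses [10] and for nonconvex block descent [11]. These conditions are only sufficient, and they add up the delays of all coupled blocks. With a global smoothness constant $\varrho$ and $K$ modules, the condition of [11] gives every module a step size of order $1/(\varrho K^2)$.

Recent pipeline analyses treat a randomized model [12], and stagewise accumulation under a Kurdyka–Łojasiewicz condition [13]. Delay compensation has been motivated by quadratic models [14], and experiments point to the momentum coefficient as a decisive parameter [15, 16].

This paper answers the question in the negative. Negative curvature lets a fresh module with a large step size destabilize a stale module, through a mechanism that no convex loss exhibits. The contributions are as follows.

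- We determine, up to universal constants, which module-wise step sizes make the method of [3] converge, for every curvature range $[-\ell,\varrho]$ with $\ell\le\varrho$. The guarantee assumes neither bounded gradients nor similar data.
- We prove divergence for a class of linear optimizers that includes momentum and weight prediction. We find the memory needed to avoid it, and give an update that attains this memory.
- We show that the quadratic dependence on staleness persists in the convergence rate under every deterministic optimizer for the stale module.

Section 2 gives the background and Section 3 the training methods. Section 4 states the theorems, Section 5 applies them to step-size rules, and Section 6 concludes. The theorems are proved in the appendices.

### Notations

The letters $c,C$, with or without numerical subscripts, denote positive universal constants. For a sequence $z$, we write $\dot z(t)=z(t+1)-z(t)$, and $\ddot z$ for its second difference. For a vector $z=(z_1,\dots,z_S)$ of $S$ replicas, we set $|z|^2=\frac1S\sum_s|z_s|^2$ and $\bar z=\frac1S\sum_sz_s$. Inner products and gradients of such vectors refer to this norm.

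## 2. Background

### 2.1 DNN training

The weights are split into $K$ modules, and the data into $S$ groups with losses $\Psi_1,\dots,\Psi_S$. The training loss is $\Psi=\frac1S\sum_s\Psi_s$. This normalization differs from [3] only by a rescaling of the step size. Agent $(s,k)$ holds a copy $\hat w_{s,k}$ of the weights of module $k$. All data-groups start from the same weights $w_0$.

### 2.2 Fully decoupled backpropagation

The mini-batch drawn at time $t$ passes forward through module $k$ at time $t+k-1$. Its gradient returns to that module at time $t+2K-k-1$, and is evaluated at the weights used in the forward pass [2, 3]. The delay and the staleness of module $k$ are thus

$$d_k=2(K-k),\qquad \tau_k=d_k+1.$$

The theorems below hold for arbitrary integer delays $d_k\ge0$.

### 2.3 Communication graph

After each update, the $S$ copies of module $k$ are averaged by a symmetric doubly stochastic matrix $P_k$ supported on their communication graph. We assume $P_k\succeq0$. This holds for the weights of [3] when the edge weight is at most half the reciprocal of the maximum degree. Different modules may use different graphs.

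## 3. Distributed training

### 3.1 Module-wise step sizes

Let $x_{s,k}(t)=\hat w_{s,k}(t+k-1)$ be the weights seen by mini-batch $t$. Let $x_k$ collect the replicas of module $k$, and put

$$f(x)=\frac1S\sum_s\Psi_s(x_{s,1},\dots,x_{s,K}),\qquad g(t)=\nabla f(x(t)).$$

The mini-batch gradient is $\tilde g(t)=g(t)+\xi(t)$, with $\tilde g(t)=0$ for $t<0$. With one step size per module, the method of [3] reads

$$x_k(t+1)=P_k\big(x_k(t)-\eta_k\tilde g_k(t-d_k)\big).\tag{1}$$

We write $\eta_*=\max_k\eta_k$.

Unequal step sizes also arise implicitly. If the curvature is bounded in a norm $\sum_k\lambda_k|x_k|^2$, then rescaling the modules turns a common step size $\eta$ into $\eta_k=\lambda_k\eta$.

### 3.2 Linear optimizers

A *linear optimizer* replaces (1) by

$$x_k(t+1)=P_k\Big(x_k(t)-\eta_k\sum_{n\ge0}h_{k,n}\,\tilde g_k(t-d_k-n)\Big),\qquad\sum_nh_{k,n}=1.\tag{2}$$

Thus $\eta_k$ is the effective step size under a constant gradient. The *memory* of the optimizer is $\sum_n n|h_{k,n}|$, which we assume finite. With $H_k(\omega)=\sum_nh_{k,n}e^{-in\omega}$, the optimizer has *gain* at most $G\ge1$ if

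$$|H_k(\omega)|\le G(1+\tau_k|\omega|)\quad\text{for all }\omega.$$

Nonnegative coefficients give $G=1$. Examples are heavy-ball momentum, where $h_n=(1-\beta)\beta^n$, Nesterov momentum, and spike compensation [14]. Extrapolating the weights linearly by $d_k$ steps multiplies $H_k$ by $1+d_k(1-e^{-i\omega})$. Each of these examples therefore still has $G=1$ when combined with such weight prediction.

### 3.3 Proposed update

Given a memory budget $m_k\ge0$, set

$$\alpha_k=\frac{\eta_k\tau_k}{\tau_k+m_k},\qquad\gamma_k=\eta_k-\alpha_k,\qquad\beta_k=\frac{m_k}{1+m_k}.$$

Let $\mu_k(t)=\beta_k\mu_k(t-1)+(1-\beta_k)\tilde g_k(t)$, with $\mu_k(t)=0$ for $t<0$. The update is

$$x_k(t+1)=P_k\Big(x_k(t)-\big[\alpha_k+\gamma_k(1-\beta_k^{d_k})\big]\tilde g_k(t-d_k)-\gamma_k\beta_k^{d_k}\mu_k(t-d_k)\Big).\tag{3}$$

It adds a plain stale step to the spike-compensated momentum of Kosson et al. [14], and has the quasi-hyperbolic form of [17]. It needs one buffer per agent and no extra communication. It is a linear optimizer with step size $\eta_k$, gain $1$ and memory at most $m_k$. For $m_k=0$ it is exactly (1).

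## 4. Convergence analysis

**Assumption 4.1.** For some $0<\ell\le\varrho$, every $\Psi_s$ is bounded below, and both $\Psi_s+\frac\ell2|\cdot|^2$ and $\frac\varrho2|\cdot|^2-\Psi_s$ are convex.

The case $\ell=\varrho$ is ordinary $\varrho$-smoothness. Smooth convex losses that are bounded below satisfy the assumption for every $\ell$.

**Assumption 4.2.** The noise satisfies $\mathbb E[\xi(t)\mid\xi(0),\dots,\xi(t-1)]=0$ and $\mathbb E|\xi_k(t)|^2\le\sigma_k^2$.

Let $\Delta=f(x(0))-\inf f$. The results are governed by the number

$$\Gamma=\max_k\ \varrho\eta_k\tau_k\Big(1+\frac{\ell\eta_*\tau_k^2}{\tau_k+m_k}\Big).\tag{4}$$

### 4.1 Convergence

Modules with $\ell\eta_*\tau_k<1$ need no momentum: setting their $m_k$ to zero changes $\Gamma$ by a factor of at most two.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $m_k=0$ whenever $\ell\eta_*\tau_k<1$. If $\Gamma\le c_0$, then the update (3) satisfies, for every $T$,*

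$$\sum_{t<T}\sum_k\mathbb E\Big[\min\Big\{\alpha_k,\frac{\ell\eta_*}{\varrho}\Big\}|\bar g_k(t)|^2+\gamma_k|\bar\mu_k(t)|^2\Big]\le C\Big(\Delta+\ell\eta_*T\sum_k\alpha_k\sigma_k^2\Big).\tag{5}$$

*With exact gradients, $\bar g(t)\to0$, and every limit point satisfies $x_k=P_k(x_k-\eta_k\nabla_kf(x))$ for all $k$.*

*Proof.* See Appendix A. ∎

The limit points are fixed points of the undelayed decentralized method. For $S=1$ they are critical points of $\Psi$. When $\ell=\varrho$, the minimum in (5) equals $\alpha_k$.

### 4.2 Divergence

We say that the method *climbs* if there is a loss $\Psi$ with the following properties.

- It is nonnegative and infinitely differentiable, satisfies Assumption 4.1, has a bounded gradient, and depends on only two scalar weights.
- When every $\Psi_s$ equals $\Psi$ and gradients are exact, the ratio $f(x(t))/t$ has a positive limit for all $w_0$ in a nonempty open set.

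For the optimizer of module $k$, define

$$r_k(\omega)=\operatorname{Re}\Big[e^{-id_k\omega}\,\frac{1+e^{-i\omega}}2\,H_k(\omega)\Big].$$

When $r_k(\omega)<0$, a gradient oscillating at frequency $\omega$ makes the module move uphill on average. The next lemma shows that another module can sustain such an oscillation.

**Lemma 4.4.** *Let all modules use linear optimizers, let $j\ne k$, and let $\varrho\eta_k\tau_k\le4$. The method climbs if some $\omega\in(0,\pi)$ satisfies*

$$-r_k(\omega)\,\varrho\ell\eta_j\eta_k\tau_k^2>C_2\,\tau_k\omega\big(\tau_k\omega+|H_k(\omega)|\big).\tag{6}$$

*Proof.* See Appendix B. ∎

The loss in the proof is a winding valley with a rising floor. Module $j$ travels along the valley, and the bends push module $k$ from side to side. Module $k$ responds late, so it sits where the valley wall pushes module $j$ further up the floor.

**Theorem 4.5.** *Let all modules use linear optimizers. Suppose module $k$ has gain at most $G$, memory at most $m_k$, and $\varrho\eta_k\tau_k\le4$. The method climbs if*

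$$\varrho\ell\,\eta_*\eta_k\,\tau_k^3\ge C_1G\,(\tau_k+m_k).\tag{7}$$

*If module $k$ uses heavy-ball momentum, with any $\beta\in[0,1)$, the method climbs as soon as $\varrho\ell\eta_*\eta_k\tau_k^2\ge C_1$.*

*Proof.* See Appendix C. ∎

### 4.3 Arbitrary optimizers

A nonlinear optimizer can avoid divergence, for instance by ceasing to move. It cannot avoid the quadratic cost in the rate.

**Theorem 4.6.** *Let $S=1$, let gradients be exact, and let $\tau_k\ge2$. Let all modules other than $k$ use (1), and fix one of them, $j$. Module $k$ may choose $x_k(t)$ by any deterministic rule, defined in every dimension, that uses:*

- *its own gradients $g_k(s)$ for $s\le t-\tau_k$;*
- *the losses, the weights and all other modules' gradients at all times $s<t$.*

*Then there are a loss satisfying Assumption 4.1, with $\Delta>0$, and a horizon $T$ such that*

$$\sum_{t<T}|g_k(t)|^2\ge c\,\varrho\ell\eta_j\tau_k^2\,\Delta.\tag{8}$$

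*Proof.* See Appendix D. ∎

## 5. Consequences for step-size rules

**Corollary 5.1.** *Consider (1) with exact gradients, so that $\Gamma=\max_k\varrho\eta_k\tau_k(1+\ell\eta_*\tau_k)$. If $\Gamma\le c_0$, then $\bar g(t)\to0$ for all losses satisfying Assumption 4.1. If $\Gamma\ge C_1+4$, this fails for some such loss.*

*Proof.* The first claim is Theorem 4.3. For the second, let $k$ attain the maximum. If $\varrho\eta_k\tau_k\le4$, Theorem 4.5 applies, and along the trajectory of Appendix B one partial derivative is a nonzero constant.

Otherwise $a=\varrho\eta_k>2\sin\frac{\pi}{4d_k+2}$. By [4], all roots of $z^{d+1}-z^d+a$ lie in the open unit disk exactly when $0<a<2\sin\frac\pi{4d+2}$. On the scalar loss $\varrho x_k^2/2$ with $x_k(0)\neq0$, the iterates have generating function $x_k(0)/(1-\zeta+a\zeta^{d_k+1})$. It has a pole in the closed unit disk, so the iterates do not tend to zero. ∎

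The largest safe step sizes are therefore described by

$$\eta_k\asymp\frac1{\varrho\tau_k+\varrho\ell\eta_*\tau_k^2}.\tag{9}$$

For a common step size, (9) gives the familiar order $1/(\varrho K)$. The second term matters only when the step sizes differ.

**The inverse-delay rule.** Let $\eta_k=\theta/(\varrho\tau_k)$, with $0<\theta\le c_0/2$ fixed. Then $\Gamma=\theta+\theta^2(\ell/\varrho)(2K-1)$. Taking $\ell$ small shows that the rule works on all smooth convex losses that are bounded below, at every depth. It climbs once

$$\frac\ell\varrho\ge\frac{C_1}{\theta^2(2K-1)}.$$

Negative curvature of order $\varrho/K$ is thus enough to break the rule, and no fixed $\theta$ is safe at all depths. Heavy-ball momentum with the same effective step sizes fails under the same condition.

**The memory needed to repair it.** Take $\ell=\varrho$. By (7), a linear optimizer of gain $G$ with these step sizes needs

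$$\tau_k+m_k>\frac{\theta^2\tau_k^2}{C_1G}.$$

Conversely, use (3) with $m_k=\tau_k^2$ when $\theta\tau_k\ge1$, and $m_k=0$ otherwise. Then $\Gamma\le2\theta\le c_0$ at every depth. Quadratic memory is both necessary and sufficient.

**The rate.** Suppose $\ell\eta_*\tau_k\ge1$, and choose the step sizes by (9) with a small constant. With exact gradients, (5) gives

$$\sum_t|\bar g_k(t)|^2\le C\varrho\ell\eta_*\tau_k^2\Delta,$$

which matches (8). Long memory restores the large step size, and the faster decay of the moving average $\bar\mu_k$. It cannot improve the worst-case decay of the gradient itself.

## 6. Conclusion

On nonconvex losses, the safe step size of a stale module depends on the largest step size in the network, and decreases with the square of its staleness. We have proved this law in both directions, found the optimizer memory needed to exceed it, and shown that the corresponding rate is optimal for the stale module.

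These are worst-case results, and the constants have not been optimized. The divergence theorem concerns linear optimizers. Methods that coordinate the modules, for example by pausing the fresh ones, lie outside both lower bounds.

## Appendix A. Proof of Theorem 4.3

We use undelayed virtual iterates, as in [9]. We compare them with an exact gradient trajectory that is pulled toward them. This trajectory plays the role of the proximal point in the analysis of weakly convex functions [18].

Take $c_0=10^{-6}$ and $\nu=12\ell\eta_*$. The hypotheses give

$$\nu\le\tfrac12,\qquad\varrho\eta_k\tau_k\le\Gamma,\qquad\nu\varrho\alpha_k\tau_k^2\le12\Gamma.\tag{10}$$

Also $\gamma_k(1-\beta_k)\tau_k=\alpha_k\beta_k$, and $\gamma_k>0$ implies $1/\tau_k\le\nu$. Hence

$$\varrho\gamma_k\le\nu,\qquad\gamma_k(1-\beta_k)\le\alpha_k\min\{\nu,1/\tau_k\}.\tag{11}$$

Let $P,\alpha,\gamma$ act module by module. Define

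$$\langle z,z'\rangle_\alpha=\sum_k\frac{\langle z_k,z_k'\rangle}{\alpha_k},\qquad\|z\|^2=\langle z,z\rangle_\alpha,\qquad D(z)=\langle z,(I-P)z\rangle_\alpha.$$

**Auxiliary sequences.** Put $v(t)=y(t)=x(0)$ and $w(t)=0$ for $t\le0$. For $t\ge0$ let

$$\begin{aligned}
v(t+1)&=P\big(v(t)-\alpha\tilde g(t)\big),\\
w(t+1)&=P\big(w(t)-\gamma\mu(t)\big),\\
y(t+1)&=P\big(y(t)-\alpha\hat g(t)+\nu u(t)\big),
\end{aligned}$$

where $u=v-y$ and $\hat g=\nabla f(y+w)$. Set $q=g-\hat g$ and $e=x-v-w$, with $q=\xi=0$ at negative times. Then

$$u(t+1)=P\big((1-\nu)u(t)-\alpha(q(t)+\xi(t))\big).\tag{12}$$

At time $t$, the vectors $x,v,w,y,u,q$ depend only on earlier noise.

We bound the following finite quantities, with sums over $0\le t<T$:

$$U=\sum_t\mathbb E\Big[\nu\|u\|^2+D(u)+\frac{|q|^2}\varrho\Big],\qquad E=\varrho\sum_t\mathbb E|e|^2,$$

$$Y=\sum_t\mathbb E\|\dot y\|^2,\qquad W=\sum_t\sum_{k:\gamma_k>0}\frac{\mathbb E|\dot w_k|^2}{\gamma_k}.$$

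Write $N=T\sum_k\alpha_k\sigma_k^2$.

**Step 1: contraction.** The function $f+\frac\ell2|\cdot|^2$ is convex and $2\varrho$-smooth. With $p=x-(y+w)=u+e$, cocoercivity gives

$$\langle q+\ell p,p\rangle\ge\frac{|q+\ell p|^2}{2\varrho}\ge\frac{|q|^2}{4\varrho}-\frac\ell2|p|^2.$$

Using $|p|^2\le2|u|^2+2|e|^2$ and $\langle q,e\rangle\le|q|^2/(8\varrho)+2\varrho|e|^2$, we obtain

$$\langle q,u\rangle\ge\frac{|q|^2}{8\varrho}-3\ell|u|^2-5\varrho|e|^2.$$

Since $\lambda^2(2-\lambda)\le1$ on $[0,1]$, we have $\|Pz\|^2+D(Pz)\le\|z\|^2$. Apply this to (12), expand the square, and use

$$(1-\nu)^2\le1-\tfrac32\nu,\qquad6\ell|u|^2\le\tfrac\nu2\|u\|^2,\qquad\alpha_k\le\tfrac1{16\varrho}.$$

The result is

$$\mathbb E\Big[\|u(t+1)\|^2+D(u(t+1))+\frac{|q(t)|^2}{16\varrho}\Big]\le\mathbb E\big[(1-\nu)\|u(t)\|^2+10\varrho|e(t)|^2\big]+\sum_k\alpha_k\sigma_k^2.$$

Summing from $u(0)=0$ gives

$$U\le160E+16N.\tag{13}$$

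**Step 2: descent.** By smoothness, the increment of $f(y+w)$ is at most

$$\langle\hat g,\dot y\rangle+\langle\hat g,\dot w\rangle+\varrho|\dot y|^2+\varrho|\dot w|^2.\tag{14}$$

The sequence $y$ lies in the range of $P$. On that range, $V(z)=\frac12\langle z,(P^\dagger-I)z\rangle_\alpha$ is convex and nonnegative, where $P^\dagger$ is the pseudoinverse. Moreover $V(y(0))=0$. The recursion for $y$ gives

$$\begin{aligned}
\langle\hat g,\dot y\rangle&=\big\langle\nu u-\dot y-(P^\dagger-I)y(t+1),\ \dot y\big\rangle_\alpha\\
&\le\nu^2\|u\|^2-\tfrac34\|\dot y\|^2-V(y(t+1))+V(y(t)).
\end{aligned}$$

For the second term of (14), write $\hat g=\tilde g-\xi-q$ and fix a module with $\gamma_k>0$. Work in an eigenbasis of $P_k$. Coordinates with eigenvalue zero have $w=0$. In a coordinate with eigenvalue $\lambda>0$, put $\kappa=1/\lambda-1$. Then

$$-\gamma_k\mu(t)=\dot w(t)+\kappa w(t+1),\qquad\tilde g(t)=\mu(t)+m_k\big(\mu(t)-\mu(t-1)\big),$$

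and therefore

$$-\gamma_k\tilde g(t)=(1+m_k\kappa)\dot w(t)+\kappa w(t+1)+m_k\big(\dot w(t)-\dot w(t-1)\big).$$

Multiply by $\dot w(t)$ and sum over $t<T$. The last two terms give nonnegative sums, because $a(a-b)\ge(a^2-b^2)/2$. Hence

$$\sum_t\langle\tilde g_k,\dot w_k\rangle\le-\sum_t\frac{|\dot w_k|^2}{\gamma_k}.$$

By (11), the two remaining parts satisfy

$$-\mathbb E\langle\xi_k,\dot w_k\rangle=\gamma_k(1-\beta_k)\mathbb E\langle\xi_k,P_k\xi_k\rangle\le\nu\alpha_k\sigma_k^2,$$

$$-\langle q_k,\dot w_k\rangle\le\frac\nu\varrho|q_k|^2+\frac{|\dot w_k|^2}{4\gamma_k}.$$

Sum (14), using $\varrho\eta_k\le1/4$ and the lower bound on $f$. This gives

$$Y+W\le2(\Delta+\nu U+\nu N).\tag{15}$$

**Step 3: the staleness error.** Fix a module and omit its index. Since

$$\mu(t)=\beta^d\mu(t-d)+(1-\beta)\sum_{n<d}\beta^n\tilde g(t-n),$$

linearity of the recursions gives

$$e(t)=v(t-d)-v(t)+\frac{\gamma(1-\beta)}\alpha\sum_{n<d}\beta^n\big(v(t-d)-v(t-n)\big).$$

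By (11), the coefficients of these differences add up to at most $2$. Minkowski's inequality yields

$$\sum_t\mathbb E|e(t)|^2\le4\max_{0\le n\le d}\sum_t\mathbb E|v(t)-v(t-n)|^2.$$

With $Q=(1-\nu)P$, equation (12) gives

$$v(t)-v(t-n)=\sum_{i=1}^n\dot y(t-i)+(Q^n-I)u(t-n)-\alpha\sum_{i=1}^nQ^{i-1}P\big(q(t-i)+\xi(t-i)\big).$$

Here $(I-Q^n)^2\preceq n(I-Q)\preceq\tau(\nu I+I-P)$, and the noise terms are orthogonal in expectation. Thus $\sum_t\mathbb E|v(t)-v(t-n)|^2$ is at most

$$4\sum_t\mathbb E\Big[\tau^2|\dot y|^2+\tau\langle u,(\nu I+I-P)u\rangle+\alpha^2\tau^2|q|^2+\alpha^2\tau\sigma^2\Big].$$

Summing over the modules and using (10),

$$\nu E\le16\Gamma\,(12Y+\nu U+\nu N).\tag{16}$$

**Step 4: conclusion.** Inequalities (13), (15) and (16) imply

$$\nu U\le64000\,\Gamma(\Delta+\nu U+\nu N)+16\nu N.$$

Since $\Gamma\le c_0$, each of $\nu U$, $\nu E$, $Y$ and $W$ is at most $C(\Delta+\nu N)$.

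The matrices $P_k$ preserve replica averages, so

$$\bar g_k=\bar q_k+\frac{\nu\bar u_k-\dot{\bar y}_k}{\alpha_k},\qquad\gamma_k\bar\mu_k=-\dot{\bar w}_k.$$

The left side of (5) is therefore at most $3(Y+\nu U)+W$, which proves (5).

With exact gradients, let $T\to\infty$. Then $\bar g,u,e,\dot y,\dot w$ tend to zero, and so do $\dot x$ and $\dot g$. The identity

$$\mu(t)-g(t)=\beta\big(\mu(t-1)-g(t-1)-\dot g(t-1)\big)$$

shows that $\mu-g\to0$. Passing to the limit in (3) along a convergent subsequence gives the fixed-point equation. ∎

## Appendix B. Proof of Lemma 4.4

We prescribe the trajectory and then build a loss around it, a strategy used for heavy-ball cycles in [19]. With identical losses the replicas stay equal, so we may take $S=1$.

Let $x$ be a scalar weight of module $k$, and $y$ a scalar weight of module $j$. We omit the index $k$ from $d,\tau,h,H,r$. Since (6) is strict, we may assume that $\omega/\pi$ is rational. Set

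$$R^2=\frac4{\eta_j\eta_k|r(\omega)|},\qquad\frac1\kappa=\frac4\varrho+\frac{\eta_k|H(\omega)|}\omega,\qquad B=\frac{R^2\omega^2}\kappa.$$

By $\varrho\eta_k\tau\le4$ and (6),

$$B\le\frac{16\,\tau\omega(\tau\omega+|H(\omega)|)}{\varrho\eta_j\eta_k\tau^2|r(\omega)|}\le\frac{16\ell}{C_2}.\tag{17}$$

**Step 1: the trajectory.** For a large integer $M$ and $n\in\mathbb Z$, let

$$\psi_n=\min\{1,\max\{n,0\}/M\},\qquad a_n=R\psi_n\cos(\omega n).$$

The sequence $a_n$ takes finitely many values. It will be the gradient of module $k$. The response of that module is defined by $X_n=0$ for $n\le0$ and

$$\dot X_n=-\eta_k\sum_{p\ge0}h_pa_{n-d-p}.$$

Because the memory is finite,

$$\dot X_n=-\eta_kR\psi_n\operatorname{Re}\big[H(\omega)e^{i\omega(n-d)}\big]+O(1/M)\tag{18}$$

uniformly in $n$. For fixed $M$, the error also tends to zero as $n\to\infty$.

Put $Z_n=X_n-a_n/\kappa$ and $s_n=(Z_{n+1}-Z_{n-1})/2$. Since $\eta_k|H(\omega)|\le\omega/\kappa$, we can fix $M$ so large that

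$$|\dot a_n|\le2R\omega,\qquad|\dot Z_n|\le3R\omega/\kappa,\qquad|\ddot Z_n|\le3R\omega^2/\kappa.\tag{19}$$

The terms $a_n(a_{n+1}-a_{n-1})$ telescope. So (18) gives

$$\lim_{L\to\infty}\frac1L\sum_{n=0}^{L-1}a_ns_n=-\frac{\eta_kR^2r(\omega)}2=\frac2{\eta_j}.\tag{20}$$

**Step 2: the loss.** Fix a smooth function $\chi\ge0$, supported in $[-\frac34,\frac34]$ and equal to $1$ on $[-\frac14,\frac14]$, with $\sum_n\chi(y-n)=1$. Define

$$Z(y)=\sum_n\chi(y-n)\big(Z_n+s_n(y-n)\big),\qquad b'(y)=\sum_n\chi(y-n)\Big(a_ns_n-\frac1{\eta_j}\Big).$$

On $[n,n+1]$, the two affine pieces in $Z$ differ by at most $\sup|\ddot Z|$, both in value and in slope. Hence (19) implies

$$|Z'|\le CR\omega/\kappa,\qquad|Z''|\le CR\omega^2/\kappa,\qquad|b''|\le CB.$$

For $y\le-1$ we have $Z=0$ and $b'=-1/\eta_j$. By (20), $b(y)/y\to1/\eta_j$ as $y\to+\infty$. We can therefore choose the antiderivative $b$ to be nonnegative.

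Choose a smooth convex function $\Phi$ with

$$\Phi(0)=0,\qquad0\le\Phi''\le2\kappa,\qquad|\Phi'|\le R,$$

such that $\Phi'=a_n$ on a neighborhood of $a_n/\kappa$ for every $n$. Such a function exists because only finitely many values occur, so $\Phi'$ can be a smoothed staircase. Zero is one of these values, so $\Phi\ge0$. Let

$$\Psi(x,y)=\Phi\big(x-Z(y)\big)+b(y).$$

This loss is nonnegative and has a bounded gradient. Its Hessian is

$$\Phi''\begin{pmatrix}1\\-Z'\end{pmatrix}\begin{pmatrix}1&-Z'\end{pmatrix}+\begin{pmatrix}0&0\\0&b''-\Phi'Z''\end{pmatrix}.$$

The eigenvalues lie in $[-CB,\ 2\kappa+CB]$. Since $2\kappa\le\varrho/2$, (17) shows that Assumption 4.1 holds when $C_2$ is large enough.

The functions $Z$ and $b$ are affine near the integers, and $s_n$ is bounded. So there is $\varepsilon\in(0,\frac14)$ such that, for all $n$,

$$\nabla\Psi(x,y)=\big(a_n,\,-1/\eta_j\big)\quad\text{whenever }|x-X_n|\le\varepsilon\text{ and }|y-n|\le\varepsilon.\tag{21}$$

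Also $\nabla\Psi=(0,-1/\eta_j)$ whenever $|x|\le\varepsilon$ and $y\le-1$.

**Step 3: the run.** If module $j$ receives the constant gradient $-1/\eta_j$, its finite memory gives

$$y(t)=y(0)+t-t_0+\delta_t,\qquad t_0=d_j+\sum_nnh_{j,n},$$

where $\delta_t\to0$ does not depend on $y(0)$. Choose $T_0$ so that $|\delta_t|\le\varepsilon/2$ for $t\ge T_0$. Then choose an integer $L\ge T_0+\sup_t|\delta_t|+2$.

Start anywhere in the open set

$$|x(0)|<\varepsilon,\qquad|y(0)-t_0+L|<\varepsilon/2.$$

By induction, the gradient at time $t$ is $(a_{t-L},-1/\eta_j)$. Indeed, the earlier gradients give $x(t)=x(0)+X_{t-L}$ and the formula for $y(t)$ above. For $t<T_0$ we have $y(t)\le-1$ and $a_{t-L}=X_{t-L}=0$. For $t\ge T_0$, (21) applies with $n=t-L$.

The term $\Phi$ stays bounded along this run. Hence $\Psi(x(t),y(t))/t\to1/\eta_j$. ∎

## Appendix C. Proof of Theorem 4.5

Choose $j$ with $\eta_j=\eta_*$, and put $\Theta=\varrho\ell\eta_j\eta_k\tau_k^2$. Both hypotheses give $\Theta\ge C_1$. If $j=k$ then $\Theta\le16$, so $j\ne k$ once $C_1>16$. We omit the index $k$, and write

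$$\Omega(\omega)=\tau|\omega|\big(\tau|\omega|+|H(\omega)|\big).$$

First suppose $d\ge2$.

**General optimizers.** Let $n=\lceil d/2\rceil$, and let $J$ be the Jackson kernel

$$J(\omega)\propto\Big(\frac{\sin(n\omega/2)}{\sin(\omega/2)}\Big)^4,\qquad\int_{-\pi}^\pi J=1.$$

It is a nonnegative trigonometric polynomial of degree $2n-2<d$. Its normalizing constant is of order $n^3$. Hence $J\ge c\tau$ for $|\omega|\le1/\tau$, and $J\le C\min\{\tau,\tau^{-3}\omega^{-4}\}$ on $[-\pi,\pi]$. The gain bound then gives $\int\Omega J\le CG$.

The cosine series of $r$ contains only frequencies at least $d$, so $\int rJ=0$. Moreover $|r(\omega)-1|\le(\tau+m)|\omega|$, so $r\ge\frac12$ for $|\omega|\le1/(2\tau+2m)$. The negative and positive parts of $r$ thus satisfy

$$\int r_-J=\int r_+J\ge\frac{c\tau}{\tau+m}.$$

All these functions are even. So some $\omega\in(0,\pi)$ satisfies

$$-r(\omega)\ge\frac{c\tau}{G(\tau+m)}\,\Omega(\omega).$$

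For large $C_1$, (7) implies (6), and Lemma 4.4 applies.

**Heavy-ball momentum.** With $m=\beta/(1-\beta)$ we have $1/H=1+m(1-e^{-i\omega})$. Therefore

$$r(\omega)=\cos\tfrac\omega2\,|H|^2\Big[\cos\big((d+\tfrac12)\omega\big)-2m\sin\tfrac\omega2\,\sin(d\omega)\Big].$$

Take $\omega=2/\sqrt{d(d+m)}\le1$ and $\vartheta=d\omega\in(0,2]$. Then $m\omega=(4-\vartheta^2)/\vartheta$, and the bracket is at most

$$\cos\vartheta-0.9\,(4-\vartheta^2)\frac{\sin\vartheta}\vartheta\le-\frac16.$$

To check the last inequality, note that $\cos\vartheta$ and $(4-\vartheta^2)\sin\vartheta/\vartheta$ both decrease. Then use their endpoint values on $(0,1.4]$, $[1.4,1.8]$ and $[1.8,2]$.

Also $|H|\ge1/(1+m\omega)\ge\vartheta/6$, so $\tau\omega\le12|H|$. It follows that $-r\ge|H|^2/7\ge c\,\Omega$. Thus $\Theta\ge C_1$ implies (6).

**Delays $d\le1$.** Here $\Theta\ge C_1$ and $\varrho\eta_k\tau\le4$ force $\ell\eta_j\ge C_1/8$. Module $j$ then climbs by itself. Let $b$ be a nonnegative antiderivative of

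$$b'(y)=\frac1{\eta_j}\Big(-1+2\sum_{n\ge0}\phi(y-n)\Big),$$

where $\phi$ is a fixed smooth probability density supported in $[\frac13,\frac23]$. For large $C_1$ we have $|b''|\le C/\eta_j\le\ell$. The derivative equals $-1/\eta_j$ near every integer and for $y\le0$, while $b(y)/y\to1/\eta_j$. Step 3 of Appendix B applies to $\Psi=b(y)$, with $a_n=X_n=0$. ∎

## Appendix D. Proof of Theorem 4.6

We use the resisting-oracle method of [20]. Write $\tau=\tau_k$. Let $x$ be the weight vector of module $k$, and $y$ a scalar weight of module $j$. Both start at zero. Fix a large integer $L$, put $T=d_j+L\tau$, and let $x$ have dimension $T+L$.

**The loss.** Set $\kappa=\varrho/4$ and $R^2=c\varrho\ell\tau^2$. Define the following functions.

- $\Phi$ is the Huber function with $\Phi(0)=0$ and $\Phi'(z)$ equal to $\kappa z$ clipped to $[-R,R]$.
- For $0\le i<L$, $Z_i(y)=(R/\kappa)\sin^2(\pi y/\tau)$ on $[i\tau,(i+1)\tau]$, and $Z_i=0$ elsewhere.
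- $b'(y)=-1/\eta_j$ for $y\le L\tau$. After that point, $b'$ increases with slope $\kappa$ until it reaches zero, and then stays zero.

For orthonormal vectors $u_0,\dots,u_{L-1}$, to be chosen, let

$$\Psi(x,y)=b(y)+\sum_{i<L}\Big[\Phi\big(\langle u_i,x\rangle+Z_i(y)\big)-\Phi\big(Z_i(y)\big)\Big].$$

The gradient is Lipschitz. Almost everywhere, the Hessian is the sum of two parts. The first is $\sum_i\Phi''\cdot(u_i,Z_i')(u_i,Z_i')^{\mathsf T}$, whose vectors are orthogonal because at most one $Z_i'$ is nonzero. The second is a $yy$-entry that differs from $b''$ by at most $CR^2/(\kappa\tau^2)$. The eigenvalues therefore lie in

$$\Big[-\frac{CR^2}{\kappa\tau^2},\ 2\kappa+\frac{CR^2}{\kappa\tau^2}\Big].$$

For small $c$, this interval is contained in $[-\ell,\varrho]$. Moreover, for $L$ large in terms of the parameters alone,

$$0<\Delta\le\frac{L\tau}{\eta_j}+\frac1{2\kappa\eta_j^2}+\frac{R^2}{2\kappa}\le\frac{2L\tau}{\eta_j}.$$

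**The directions.** Let window $i$ consist of the times $d_j+i\tau\le t<d_j+(i+1)\tau$. We arrange that $u_i$ is orthogonal to $x(t)$ at all times up to the end of window $i$.

Suppose this holds, and consider the $i$-th bracket in $\Psi$. Up to the end of window $i$, it contributes nothing to the loss or to $\partial_y\Psi$. Before window $i$, it also contributes nothing to $\nabla_x\Psi$. After window $i$ we have $Z_i'=0$, so it again contributes nothing to $\partial_y\Psi$. By induction on $t<T$, it follows that $\partial_y\Psi=-1/\eta_j$ and $y(t)=\max\{t-d_j,0\}$.

During window $i$, module $k$ has received only those of its gradients that were computed before the window. Everything it sees up to the end of the window is therefore determined by $u_0,\dots,u_{i-1}$. We can run its rule up to that time, and then choose $u_i$ orthogonal to these vectors and to all iterates so far. The dimension leaves room for this choice, and the resulting run is the true run on the final loss.

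**The bound.** In window $i$ we have $\langle u_i,\nabla_x\Psi\rangle=R\sin^2(\pi y/\tau)$. For $\tau\ge2$, $\sum_{n=0}^{\tau-1}\sin^4(\pi n/\tau)\ge3\tau/8$. Hence

$$\sum_{t<T}|g_k(t)|^2\ge\tfrac38R^2L\tau\ge\tfrac3{16}R^2\eta_j\Delta,$$

which is (8). ∎
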